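# What Packet Inter-Transmissions Reveal about Backoff in the I.I.D. Model of IEEE 802.11

Claude

*Autonomous unpublished manuscript*

*Abstract*— Fairness in IEEE 802.11 is described by the probability $\mathsf P[K=k|l]$ that contending stations send $k$ packets while a tagged station sends $l$. We ask whether these probabilities determine the distributions of the i.i.d. backoff values. For two stations in steady state we find all ambiguities, assuming that the contender's backoff has finite mean and either satisfies Cramér's condition or has a slot grid that also carries the tagged station's backoff. The stations may differ and may have heavy tails. Apart from the time unit, exactly two things are invisible: a change of slot length by the bilinear transform, and a transfer of burstiness from one station to the other. Both preserve the law of the entire packet order. Under Cramér's condition a synchronized start leaves only the time unit undetermined. The same holds in steady state for three or more identical stations with light-tailed backoff. For two identical stations in steady state we prove $\mathsf P[K=0|1]+2\mathsf P[K=1|2]\le1$, with equality only for exponential backoff and its bilinear transforms.

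## I. INTRODUCTION

Under the Distributed Coordination Function (DCF) each station counts down a random backoff value before it transmits. The order of the resulting packets is easy to record, and fairness studies summarize it by the inter-transmission probabilities $\mathsf P[K=k|l]$. Bredel and Fidler [1] show that these are negative binomial if backoff values are exponential, and they report a close fit to measurements for two stations. They also observe that the scale of the backoff distribution has no effect, whereas its type does.

This observation suggests a converse. Does fairness determine the type of the distribution? If the channel is shared unevenly in the short term, can one tell which station is responsible? Neither station has a known distribution, so neither can serve as a clock for the other.

We answer these questions in the i.i.d. model of [1]. First, we construct a two-parameter family of changes to the backoff distributions of two stations that preserves the law of the steady-state packet order. Second, we prove that for regular pairs of distributions (Def. 1) nothing else preserves the inter-transmission probabilities. This is the main result. Its only moment assumption is a finite mean for the contender. Third, we give conditions under which positive backoff values, a synchronized start, or a third station restore uniqueness. Finally, we show that for two identical stations in steady state two probabilities decide whether the negative binomial model is exact.

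Sect. II gives the model and earlier work. Sect. III constructs the indistinguishable distributions, and Sect. IV proves the converse. Sect. V treats more stations, Sect. VI derives the two-probability test, and Sect. VII concludes. The main analytic lemma is proved in the appendix.

## II. BACKGROUND AND RELATED WORK

### A. The Inter-Transmission Model

There are $M$ greedy stations, and time runs only during countdown. All backoff values are independent. Those of a contender have law $F$ and partial sums $S_k$. Those of the tagged station have law $G$ and partial sums $T_l$. Both laws live on $[0,\infty)$ and may have an atom at zero, but neither is concentrated there. We write $b$ for a variable with law $F$ and always assume $\mathsf E[b]<\infty$. Rescaling time does not change the packet order, so we normalize $\mathsf E[b]=1$ unless stated otherwise. As in [1], collisions enter only through the choice of the laws.

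The tagged station transmits at $T_1,T_2,\dots$, and $K$ is the number of packets of all contenders in $[0,T_l]$. We call $(\mathsf P[K=k|l])_{k\ge0,\,l\ge1}$ the *fairness table*. There are two natural initial conditions.

- *Synchronized start.* A contender transmits at $S_1,S_2,\dots$. This is Eq. (3) of [1].
- *Steady state.* A contender transmits at $R,R+S_1,R+S_2,\dots$, where the independent residual $R$ has density $\rho(x)=\mathsf P[b>x]\,1_{x\ge0}$. This models counting from a typical tagged packet in a long trace. Slot boundaries of different stations are offset, so there are no ties between stations.

For exponential backoff the two coincide. We write $L_F(s)=\mathsf E[e^{-sb}]$, so $\rho$ has Laplace transform $(1-L_F(s))/s$. The *span* of $F$ is the largest $d$ with $b\in d\mathbb N_0$ almost surely, and is zero if there is none. *Cramér's condition* is $\limsup_{|t|\to\infty}|L_F(it)|<1$. It holds whenever $F$ has an absolutely continuous part, and it implies $\sup_{|t|\ge\delta}|L_F(it)|<1$ for all $\delta>0$.

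### B. Related Work on Identification

The fairness literature derives the table from the backoff law, which is taken to be uniform in [2] and exponential in [1]. Cho and Jiang [3] reconcile the two fits through the coefficient of variation. They also derive power tails for the per-packet backoff when the number of backoff stages is unbounded, which is a reason to avoid light-tail assumptions.

If the contender is known to be Poisson, $K$ is mixed Poisson and determines the law of the counting interval [4]. Kwaśnicki [5] recovers a random walk from the laws of its positive parts without moment assumptions, but those data contain magnitudes and ours contain only order.

The closest work is by Braverman, Mallows, and Shepp [6]. They ask whether the first absolute moments of a random walk determine its step law, and they study the measure induced by the characteristic function. They characterize the normal law among symmetric laws, and show that the two-sided exponential law shares these moments with several lattice laws. In our setting this gives equal values of $\mathsf E|S_l-T_l|$ for the exponential and the two-point law of Example 1. The lattice laws of that example are those found by Puri and Rubin [7] as solutions of $|b-b'|\overset{d}{=}b$, where $b'$ is an independent copy; see also [8].

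We are not aware of an earlier classification of the laws that share a fairness table. Our proof adapts Wermer's method of continuing Cauchy transforms across a curve [9].

## III. INDISTINGUISHABLE BACKOFF DISTRIBUTIONS

In this section and the next, $M=2$.

**Definition 1 (Regular pair)** The pair $(F,G)$ is *regular* if either $F$ satisfies Cramér's condition, in which case $d=0$ and $G$ is arbitrary, or $F$ has span $d>0$ and $G$ is concentrated on $d\mathbb N_0$.

Let $\psi_d(s)=\frac2d\tanh\frac{ds}2$ and $\psi_0(s)=s$. The *prototypes* $H_F,H_G$ of the pair are defined by

$$L_F=H_F\circ\psi_d,\qquad L_G=H_G\circ\psi_d. \tag{1}$$

For $d>0$ this means $H_F(s)=\mathsf E\big[(\frac{2-ds}{2+ds})^{b/d}\big]$, which is the bilinear transform of digital filter design. Prototypes are nonconstant, analytic on $\operatorname{Re}s>0$, continuous up to the imaginary axis, and bounded by one. The derivative $H_F'$ is also continuous up to the axis, with $H_F'(0)=-1$.

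We will use that, for every $d\ge0$ and integrable $\Phi$,

$$\int_{\mathbb R}\Phi\Big(\frac1{\psi_d(it)}\Big)\frac{dt}{t^2}=\int_{\mathbb R}\Phi(iy)\,dy. \tag{2}$$

For $d=0$ substitute $y=-1/t$. For $d>0$ fold the integral onto one period using $\sum_n(t+2\pi n/d)^{-2}=(d/2)^2/\sin^2(dt/2)$, and substitute $y=-\frac d2\cot\frac{dt}2$.

**Definition 2 (Twins)** Two regular pairs $(F,G)$ and $(\tilde F,\tilde G)$, possibly with different spans, are *twins* if for some real $a$ and all small $s>0$

$$H_{\tilde F}(s)=H_F\Big(\frac s{1+as}\Big),\qquad H_{\tilde G}(s)=H_G\Big(\frac s{1-as}\Big). \tag{3}$$

**Theorem 1 (Equal packet order)** *In steady state, twins generate the same law of the sequence of transmitting stations. In particular they have the same fairness table.*

*Proof:* Write $\mathtt T$ for a tagged packet and $\mathtt C$ for a packet of the contender. For a finite word $\omega$ let $X$ be the time of the contender's next packet minus that of the next tagged packet, after $|\omega|$ packets. On the event that the order begins with $\omega$, the variable $X$ has a density in $L^1\cap L^2$. Let $\phi_\omega(s)$, $s\in i\mathbb R$, be its two-sided Laplace transform.

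Restriction to $X>0$ or $X<0$ corresponds to the orthogonal projection $\Pi_+$ or $\Pi_-$ onto the Hardy space $H^2$ of the right or left half-plane. Hence

$$\phi_\emptyset=L_G(-s)\frac{1-L_F(s)}s,\qquad \phi_{\omega\mathtt T}=L_G(-s)\,\Pi_+\phi_\omega,\qquad \phi_{\omega\mathtt C}=L_F(s)\,\Pi_-\phi_\omega .$$

We derive the recursions of both pairs from a single one. Exchanging the pairs if necessary, assume $a\ge0$. Define the bounded analytic functions $A(v)=H_F(1/v)$ on $\operatorname{Re}v>0$ and $B(v)=H_{\tilde G}(1/(a-v))$ on $\operatorname{Re}v<a$. Set $c=0$ for the first pair and $c=a$ for the second. By (3) and analytic continuation, each pair, with its own span, satisfies

$$L_F(s)=A(c+1/\psi_d(s)),\qquad L_G(-s)=B(c+1/\psi_d(s))$$

almost everywhere on $i\mathbb R$.

Put $(Vh)(s)=h(c+1/\psi_d(s))/s$. By (2), $V$ is an isometry from $L^2(c+i\mathbb R)$ into $L^2(i\mathbb R)$. If $h(v)=1/(v-p)$ with $\operatorname{Re}p<c$, then $Vh$ is analytic and $O(1/(1+|s|))$ on the right half-plane, because $\operatorname{Re}(1/\psi_d)\ge0$ there. Such $h$ span a dense subspace of $H^2(\operatorname{Re}v>c)$, so $V$ maps this space into $H^2(\operatorname{Re}s>0)$. The same holds on the left. Thus $V$ intertwines the Hardy projections.

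Let $\mathcal H$ be the space $H^2$ of the strip $0<\operatorname{Re}v<a$, read as $L^2(i\mathbb R)$ if $a=0$. It is closed under multiplication by $A$ and $B$. By the Paley–Wiener theorem [10], every $h\in\mathcal H$ splits as $h^++h^-$ with $h^+\in H^2(\operatorname{Re}v>0)$ and $h^-\in H^2(\operatorname{Re}v<a)$. On both boundary lines this is the splitting into Hardy projections.

The function $1-A$ is bounded and, by (2), square integrable on $i\mathbb R$. It therefore lies in $H^2(\operatorname{Re}v>0)\subset\mathcal H$. Define

$$h_\emptyset=B(1-A),\qquad h_{\omega\mathtt T}=Bh_\omega^+,\qquad h_{\omega\mathtt C}=Ah_\omega^- .$$

By induction $\phi_\omega=Vh_\omega$ for both pairs.

The word $\omega$ is followed by $\mathtt{CT}$ exactly when $X<0<X+b$. Parseval's identity and (2) give

$$\mathsf P[\omega\mathtt{CT}]=\frac1{2\pi}\int\phi_\omega(it)\frac{1-L_F(it)}{it}\,dt=-\frac1{2\pi}\int\big(h_\omega(1-A)\big)(c+iy)\,dy .$$

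Both factors in the last integral belong to $\mathcal H$, so by Cauchy's theorem it is the same for $c=0$ and $c=a$. Finally, $\mathtt{CT}$ occurs infinitely often almost surely. Decomposing at its first occurrence after a given prefix shows that every prefix has the same probability under both pairs. ∎

*Example 1 (Exponential backoff).* The laws with prototype $1/(1+s)$ are the exponential law and the laws for which $b/d$ has generating function

$$\frac{1+y}2\cdot\frac{1-q}{1-qy},\qquad q=\frac{2-d}{2+d},\quad 0<d\le2. \tag{4}$$

For $d>2$ the coefficient of $y^2$ would be negative. Two stations that both use (4) transmit in the order of fair coin tosses. For $q=0$ this is uniform backoff with contention window two.

*Example 2 (The standard window).* Let $P(y)=(1+y+\dots+y^{w-1})/w$ and $0<q<1/(w-1)$. The Taylor coefficients of $P$ at $-q$ are $w^{-1}\sum_{i=0}^{w-1-j}\binom{i+j}i(-q)^i$. They are nonnegative, since the terms alternate and decrease in modulus. As $\frac{y-q}{1-qy}=-q+\frac{(1-q^2)y}{1-qy}$, the function $P(\frac{y-q}{1-qy})$ generates a probability law. On slots shortened by the factor $(1-q)/(1+q)$ it has the same prototype as $P$. Thus the packet order of two identical stations does not even reveal whether their backoff is bounded.

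*Example 3 (Transfer of burstiness).* For $a>0$ let $F^{[a]}$ be the law of a sum of Poisson$(b/a)$ many exponential variables of mean $a$. Its transform is $L_F(s/(1+as))$. If $F$ satisfies Cramér's condition, then $(F,G^{[a]})$ and $(F^{[a]},G)$ are twins. For instance, let one station use exponential backoff of mean one. Let the other skip its countdown with probability $1/2$ and otherwise use exponential backoff of mean two. The packet order does not show which station is skipping.

## IV. IDENTIFICATION FOR TWO STATIONS

With heavy tails the transforms need not extend analytically through $s=0$, so large deviation asymptotics are not available. We use the following lemma instead. Its proof is in the appendix.

**Lemma 1 (Local uniqueness)** *For $j=1,2$ let $f_j,g_j$ be nonconstant, analytic on $\operatorname{Re}s>0$, continuous on $\operatorname{Re}s\ge0$, real for $s>0$, and bounded by one, with $f_j(0)=g_j(0)=1$. Let $f_j'$ be continuous up to the axis with $f_j'(0)=-1$. Fix $n\in\{1,2\}$ and put*

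$$I_{j,l}(\zeta)=\frac1{2\pi i}\int_{-i\delta}^{i\delta}\Big(\frac{1-f_j(s)}s\Big)^n\frac{g_j(-s)^l}{\zeta-f_j(s)}\,ds. \tag{5}$$

*Assume that for each small $\delta>0$ there are a disc around $1$ and uniformly bounded analytic functions $E_l$, $l\ge0$, on it such that $I_{1,l}-I_{2,l}=E_l$ at all its points with $|\zeta|>1$. Then there is a real $a$ such that $f_2(s)=f_1(s/(1+as))$ and $g_2(s)=g_1(s/(1-as))$ for small $s>0$. If $n=1$, then $a=0$.*

### A. Steady State

**Theorem 2 (Classification)** *Two regular pairs have the same steady-state fairness table if and only if they are twins.*

*Proof:* Sufficiency is Th. 1. For necessity, note that the probability of exactly $k+1$ packets of the contender in $[0,t]$ is $(\rho*F^{*k}*\rho)(t)$. This function is continuous and integrable, and so is its Fourier transform. Fourier inversion at $t=T_l$ gives, for $k,l\ge0$,

$$\mathsf P[K=k+1|l]=\frac1{2\pi i}\int_{i\mathbb R}L_F(s)^k\Big(\frac{1-L_F(s)}s\Big)^2L_G(-s)^l\,ds. \tag{6}$$

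This formula does not need regularity. For $l=0$ its value is zero for every pair.

By (1) and (2) we may replace $L_F,L_G$ in (6) by $H_F,H_G$. Multiplying by $\zeta^{-k-1}$ and summing over $k$ shows that the table determines

$$\frac1{2\pi i}\int_{i\mathbb R}\Big(\frac{1-H_F(s)}s\Big)^2\frac{H_G(-s)^l}{\zeta-H_F(s)}\,ds,\qquad|\zeta|>1 .$$

For $|t|\ge\delta$ the values $H_F(it)$ stay away from $1$. This follows from Cramér's condition if $d=0$, and from maximality of the span and compactness if $d>0$. The part of the integral with $|s|\ge\delta$ is therefore analytic near $\zeta=1$ and bounded there uniformly in $l$. Lemma 1 with $n=2$, applied to the prototypes, yields (3). ∎

**Corollary 1 (Identical stations)** *Regular pairs $(F,F)$ and $(\tilde F,\tilde F)$ have the same steady-state table if and only if $H_F=H_{\tilde F}$.*

*Proof:* By (3), $H_F(s/(1+as))=H_F(s/(1-as))$. Since $H_F$ is strictly decreasing for small $s>0$, we have $a=0$. ∎

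**Corollary 2 (Positive backoff)** *Among regular pairs without atoms at zero, the steady-state table determines $(F,G)$ up to the time unit.*

*Proof:* On $v>d/2$ the function $H_F(1/v)$ is analytic and positive. As $v\downarrow d/2$ it tends to $L_F(+\infty)=0$. The identity $H_{\tilde F}(1/v)=H_F(1/(v+a))$ continues to all $v>\max\{\tilde d/2,\,d/2-a\}$. At that endpoint both sides must tend to zero, so $\tilde d/2=d/2-a$. The same argument for $G$ gives $\tilde d/2=d/2+a$. Hence $a=0$ and $\tilde d=d$. ∎

The ambiguity thus depends on the backoff value zero, which IEEE 802.11 permits.

### B. Synchronized Start

**Theorem 3 (Synchronized stations)** *Let $F,\tilde F$ have finite means and satisfy Cramér's condition, and let $G,\tilde G$ be arbitrary. If the two pairs have the same table under a synchronized start, they agree up to the time unit.*

*Proof:* Let $Y=T_l-S_k$. With $b$ independent of $Y$,

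$$\mathsf P[K=k|l]=\mathsf E[\rho(Y)]=\mathsf P[Y\ge0]-\mathsf P[Y\ge b].$$

Fix $\delta>0$, and put $\gamma=\sup_{|t|\ge\delta}|L_F(it)|<1$ and $\varepsilon=\gamma^k$. Esseen's inequality [11] gives, with an absolute constant $C$,

$$\sup_x\mathsf P[x\le Y\le x+\varepsilon]\le C\varepsilon\int_{-1/\varepsilon}^{1/\varepsilon}|\mathsf E e^{itY}|\,dt\le2C(\delta+1)\gamma^k .$$

Adding $\varepsilon Z$ to $Y$, with $Z$ independent and standard normal, therefore changes $\mathsf E[\rho(Y)]$ by $O(\gamma^k)$. Moreover,

$$\mathsf E[\rho(Y+\varepsilon Z)]=\frac1{2\pi}\int L_F(it)^k\,\frac{1-L_F(it)}{it}\,L_G(-it)^l\,e^{-\varepsilon^2t^2/2}\,dt .$$

The range $|t|>\delta$ contributes $O((k+1)\gamma^k)$. Dropping the Gaussian factor on $|t|\le\delta$ costs $O(\gamma^{2k})$. Hence, uniformly in $l\ge0$,

$$\mathsf P[K=k|l]=\frac1{2\pi i}\int_{-i\delta}^{i\delta}L_F(s)^k\,\frac{1-L_F(s)}s\,L_G(-s)^l\,ds+O\big((k+1)\gamma^k\big).$$

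The left sides for the two pairs agree if $l\ge1$. For $l=0$ they are at most $F(\{0\})^k$ and $\tilde F(\{0\})^k$. The two integrals thus differ by an amount that decays geometrically in $k$, uniformly in $l$. Summing against $\zeta^{-k-1}$ verifies the hypothesis of Lemma 1 with $n=1$. ∎

## V. MORE THAN TWO STATIONS

### A. Counts per Station

If packets are attributed to their senders, a third station reveals who is responsible for burstiness.

**Corollary 3 (Heterogeneous stations)** *Consider $M\ge3$ stations with laws $F_1,\dots,F_M$ that have finite means and satisfy Cramér's condition. Within this class, the steady-state tables of all pairs of stations determine all laws up to one common time unit.*

*Proof:* Apply Th. 2 to each pair. Relation (3) preserves both means, so the ratio of the means of $\tilde F_i$ and $F_i$ does not depend on $i$. Rescale so that it is one. Then $L_{\tilde F_i}(s)=L_{F_i}(s/(1+a_is))$ for small $s>0$, where $a_i$ is unique by monotonicity. By (3), $a_i=-a_j$ whenever $i\ne j$. With three or more stations this forces all $a_i=0$. ∎

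### B. Aggregate Counts

The variable $K$ of [1] pools all contenders. Here we assume identical stations with light tails, but no regularity.

**Theorem 4 (Aggregate counts)** *Let all $M$ stations use a law $F$ with $\mathsf E[e^{\varepsilon b}]<\infty$ for some $\varepsilon>0$. Assume a synchronized start with $M\ge2$, or steady state with $M\ge3$. Any law $\tilde F$ with finite mean that gives the same table when used by all $M$ stations is a rescaling of $F$.*

*Proof:* Put $m=M-1$ and $L=L_F$, and let $d$ be the span. For $x<1$ close to one define $\theta=\theta(x)>0$ by $L(\theta)=x$. The tilted law $x^{-1}e^{-\theta y}F(dy)$ has mean $-1/(x\theta'(x))$. Its renewal measure $U$ satisfies $\sum_{k\ge0}x^{-k}F^{*k}(dy)=e^{\theta y}U(dy)$.

Let $N(t)$ count the packets of one contender in $[0,t]$. Summation by parts gives

$$\mathsf E[x^{-N(t)}]=\begin{cases}x+(1-x)\int_{[0,t]}e^{\theta y}\,U(dy)&\text{(synchronized)},\\[2pt] 1+\frac{1-x}x\int_{[0,t]}\mathsf P[R\le t-y]\,e^{\theta y}\,U(dy)&\text{(steady state)}.\end{cases}$$

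By the key renewal theorem [12, Ch. XI], $e^{-\theta t}\mathsf E[x^{-N(t)}]$ tends to a limit $c(x)>0$, with $t$ restricted to $d\mathbb N_0$ if $d>0$. The Riemann sums in that theorem are $d/(1-e^{-d\theta})$ and $(1-x)(d/2)^2/\sinh^2(d\theta/2)$ respectively, read as limits for $d=0$. With $\eta_d(\theta)=(e^{d\theta}-1)/d$ and $\eta_0(\theta)=\theta$ we obtain

$$c(x)=\begin{cases}-x(1-x)\,\big(\ln\eta_d(\theta(x))\big)'&\text{(synchronized)},\\[2pt] (1-x)^2\,\big(1/\psi_d(\theta(x))\big)'&\text{(steady state)}.\end{cases} \tag{7}$$

The contenders are independent given $T_l$. Hence $\mathsf E[x^{-K}|l]$ is finite exactly when $r(x)=L(-m\theta(x))$ is. This also applies to $\tilde F$, which must therefore have an exponential moment. Tilting $T_l$ by $e^{m\theta T_l}$ and using bounded convergence gives

$$\mathsf E[x^{-K}|l]\sim c(x)^m\,r(x)^l\qquad(l\to\infty).$$

Thus the table determines $r$ and $c$ for $x<1$ close to one.

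In the synchronized case, (7) and $\eta_d(\theta(x))\sim1-x$ determine $y=\eta_d(\theta(x))$. They therefore determine the function $J$ with $L=J\circ\eta_d$, which is analytic and invertible near zero. Then

$$J^{-1}(r)=\eta_d(-m\theta)=-my+\tfrac12m(m+1)\,d\,y^2+O(y^3)$$

determines $d$, and hence $L$.

In steady state we use the expansions

$$r(x)=1+m(1-x)+\tfrac12m(m+1)\mathsf E[b^2](1-x)^2+O((1-x)^3),$$

$$1/\psi_d(\theta(x))=(1-x)^{-1}-\tfrac12\mathsf E[b^2]+O(1-x).$$

The first determines $\mathsf E[b^2]$, and the second then fixes the constant of integration in (7). So $y=\psi_d(\theta(x))$ is determined, and with it $H_F=L\circ\psi_d^{-1}$ near zero. Finally,

$$-H_F^{-1}(r)=\psi_d(m\theta)=my-\tfrac1{12}(m^3-m)\,d^2y^3+O(y^5).$$

For $m\ge2$ this determines $d$, and hence $L$. ∎

The factor $m^3-m$ shows why two stations are exceptional. For exponential $F$, Th. 4 is the converse of Th. 2 of [1]: in the cases it covers, no other i.i.d. backoff with finite mean gives the negative binomial table.

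## VI. A TEST OF THE EXPONENTIAL MODEL

The case left out by Th. 4 is that of two stations in steady state, which is where [1] reports the best fit. Here two entries of the table suffice.

**Theorem 5 (Two-probability test)** *Let two stations in steady state use the same law $F$ with finite mean. Then*

$$\mathsf P[K=0|1]+2\,\mathsf P[K=1|2]\le1. \tag{8}$$

*Equality holds if and only if $F$ is exponential or of the form (4). In that case the packet order is a sequence of fair coin tosses.*

*Proof:* Put $z=L_F(it)$ and $d\nu=dt/(2\pi t^2)$. By Parseval's identity,

$$1-\mathsf P[K=0|1]=\mathsf P[R\le T_1]=\int\rho(x)^2dx=\int|1-z|^2\,d\nu .$$

By (6), $\mathsf P[K=1|2]=-\int\operatorname{Re}[(1-z)^2\bar z^2]\,d\nu$. The case $k=l=0$ of (6) gives $\int\operatorname{Re}[(1-z)^2]\,d\nu=0$. Now use the identity

$$|1-z|^2+2\operatorname{Re}[(1-z)^2\bar z^2]=\operatorname{Re}[(1-z)^2]+2(|z|^2-\operatorname{Re}z)^2$$

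to obtain

$$1-\mathsf P[K=0|1]-2\,\mathsf P[K=1|2]=2\int(|z|^2-\operatorname{Re}z)^2\,d\nu\ge0 .$$

Equality means $|z|^2=\operatorname{Re}z$ for all $t$. This is the equation $|b-b'|\overset d=b$ of [7], [8], which we solve here for completeness.

Define $H=H_F$ by (1) with $d$ the span of $F$. On the imaginary axis $|2H-1|=1$, and $H=1$ only at zero. By the maximum principle $H/(1-H)$ has nonnegative real part on the right half-plane. This real part vanishes on $i\mathbb R\setminus\{0\}$, and the function is real for $s>0$. The Herglotz representation therefore gives $H/(1-H)=\alpha s+\alpha'/s$.

Here $\alpha'=1$ because $H'(0)=-1$. Also $\alpha=0$, because $H(+\infty)$ equals $F(\{0\})$ or $\mathsf E[(-1)^{b/d}]$ and so differs from one. Thus $H=1/(1+s)$. The remaining claims follow from Example 1 and Th. 1. ∎

For backoff uniform on an interval $[0,w]$ the left side of (8) is $1/3+2\cdot3/10=14/15$. A value above one excludes every steady-state i.i.d. model of two identical stations.

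No bounded range of $l$ identifies backoff laws in general. Consider densities $1+h$ on $[1,2]$, where $h$ is a small polynomial with $\int h(x)\,dx=\int xh(x)\,dx=0$. For two such stations $K\le2l+1$, so the entries with $l\le l_0$ form a finite vector that depends continuously on $h$. The Borsuk–Ulam theorem, applied on a sphere of polynomials of large dimension, gives $h\ne0$ for which $1+h$ and $1-h$ produce the same vector. By Cor. 2 their full tables differ.

## VII. CONCLUSIONS

We studied the inverse of the fairness model of [1]. For regular pairs in steady state, the fairness table determines the law of the whole packet order. It determines the two backoff laws up to the time unit, a bilinear change of slot length, and a transfer of burstiness. Under the assumptions stated above, these last two ambiguities disappear with positive backoff values, a synchronized start, or a third station.

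The results concern exact probabilities and give no sample sizes. We have not classified irregular pairs, nor aggregate counts of three or more stations with heavy tails.

## APPENDIX

### A. Proof of Lemma 1

Boundary values are nontangential limits, and "a.e." refers to arc length. We use four classical facts [13], [14], [15].

1. A bounded analytic function on a Jordan domain with rectifiable boundary has boundary values a.e. (Fatou).
2. A meromorphic function on such a domain with boundary value zero on a set of positive length vanishes identically (Luzin–Privalov).
3. For continuous $u$ on a $C^1$ arc, $\frac1{2\pi i}\int\frac{u(z)}{z-\zeta}dz$ has boundary values a.e. from both sides. The left value minus the right value is $u$ (Plemelj–Privalov).
4. Bounded analytic functions on the two sides of a $C^1$ arc whose boundary values agree a.e. continue each other analytically (Morera's theorem and dominated convergence).

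*Proof:* *Step 1: Two arcs.* Choose $\delta$ so that $|f_j'+1|<1/10$ on the half-disc $\Delta=\{|s|\le\delta,\ \operatorname{Re}s\ge0\}$. Then $f_j$ is injective on $\Delta$, with inverse $s_j(z)$. The arc $\Gamma_j=f_j([-i\delta,i\delta])$ passes through $1$ and is a $C^1$ graph over the imaginary direction with slope at most $1/9$.

Take a small open square $Q$ centered at $1$, inside the disc of the hypothesis and disjoint from the images of the semicircle. Each $\Gamma_j$ cuts $Q$ in two, and the left part is $D_j=Q\cap f_j(\operatorname{int}\Delta)$. Put $D=D_1\cap D_2$ and $\Gamma=Q\cap\partial D$. The two arcs may overlap, or cross infinitely often. Define

$$\beta_j(z)=\Big(\frac{1-z}{s_j(z)}\Big)^n s_j'(z)\ \text{ on }\overline{D_j},\qquad w_j(z)=g_j(-s_j(z))\ \text{ on }\Gamma_j .$$

The function $\beta_j$ is analytic in $D_j$ and continuous up to $\Gamma_j$. By the choice of $\delta$ it has negative real part. In particular $\beta_1$, $\beta_2$ and $\beta_1+\beta_2$ have no zeros.

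Substituting $z=f_j(s)$ in (5) and orienting $\Gamma_j$ upwards gives

$$I_{j,l}(\zeta)=\frac1{2\pi i}\int_{\Gamma_j}\frac{\beta_j(z)w_j(z)^l}{z-\zeta}\,dz .$$

Let $C_l=I_{1,l}-I_{2,l}-E_l$ on $Q\setminus(\Gamma_1\cup\Gamma_2)$. Since $|w_j|\le1$,

$$\sup_l|C_l(\zeta)|<\infty\quad\text{for each }\zeta. \tag{9}$$

The part of $Q$ to the right of both arcs is connected and contains points with $|\zeta|>1$. Hence all $C_l$ vanish there.

*Step 2: Between the arcs.* Call a component of $D_1\setminus\overline{D_2}$ a lens of type 1. It is a Jordan domain with rectifiable boundary, with right side on $\Gamma_1$ and left side on $\Gamma_2$. By Fact 3, $C_l$ has boundary values $\beta_1w_1^l$ on the right side.

Put $W_1=C_1/\beta_1$ in the lens. Fact 2 gives $C_l=\beta_1W_1^l$, and (9) gives $|W_1|\le1$. By Fact 1, $W_1$ has boundary values on the left side, which we also call $w_1$. In lenses of type 2, with the indices exchanged, we similarly obtain $C_l=-\beta_2W_2^l$ and extend $w_2$.

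Now $w_1$ and $w_2$ are both defined a.e. on $\Gamma$. By Fact 3, the boundary values of $C_l$ from $D$ are

$$C_l=\beta_1w_1^l-\beta_2w_2^l\qquad\text{a.e. on }\Gamma. \tag{10}$$

This includes the overlap $\Gamma_1\cap\Gamma_2$. At each of its non-isolated points the arcs have a common tangent, so nontangential approach is the same for both and the two jumps add.

*Step 3: An obstruction.* We claim that no analytic $W$ on $D$ with $|W|\le1$ has boundary values $w_1$ a.e. on $\Gamma$.

Suppose there is one. By Fact 4 it joins the functions $W_1$ in the lenses of type 1 to form an analytic function on $D_1$, again called $W$. This function is bounded by one and has boundary values $g_1(-s_1(z))$ a.e. on $\Gamma_1\cap Q$.

By Fact 4 again, $W(f_1(s))$ for $\operatorname{Re}s>0$ and $g_1(-s)$ for $\operatorname{Re}s<0$ form one analytic function near $s=0$. It is bounded by one and equals one at zero, so it is constant. This contradicts the assumption on $g_1$.

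*Step 4: The two terms of (10) cancel.* By (10), the following hold a.e. on $\Gamma$:

$$C_0C_2-C_1^2=-\beta_1\beta_2(w_1-w_2)^2,$$

$$C_0C_3-C_1C_2=-\beta_1\beta_2(w_1-w_2)^2(w_1+w_2).$$

Suppose $C_0C_2-C_1^2\not\equiv0$ on $D$. By Fact 2, $w_1\ne w_2$ a.e. The meromorphic functions

$$\Sigma=\frac{C_0C_3-C_1C_2}{C_0C_2-C_1^2},\qquad W=\frac{C_1+\beta_2\Sigma}{\beta_1+\beta_2},\qquad W_*=\Sigma-W$$

have boundary values $w_1+w_2$, $w_1$ and $w_2$. By (10) and Fact 2,

$$C_{l+1}-W_*C_l=\beta_1(W-W_*)W^l\quad\text{on }D.$$

Since $W\not\equiv W_*$, (9) gives $|W|\le1$ outside a discrete set, and hence everywhere. This contradicts Step 3. Therefore $w_1=w_2$ a.e. on $\Gamma$.

Next suppose $\beta_1\not\equiv\beta_2$ on $D$. By (10) and Fact 2, $W=C_1/(\beta_1-\beta_2)$ has boundary values $w_1$ and satisfies $C_l=(\beta_1-\beta_2)W^l$. Again (9) gives $|W|\le1$, contradicting Step 3. Therefore $\beta_1=\beta_2$, that is,

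$$s_1'/s_1^n=s_2'/s_2^n\quad\text{on }D.$$

*Step 5: Integration.* If $n=1$, then $s_1/s_2$ is constant. Letting $z\to1$ shows that the constant is one, and we set $a=0$. If $n=2$, then $1/s_1=1/s_2+a$ for a constant $a$, which is real because $s_1,s_2$ are real on $D\cap\mathbb R$. In both cases $f_2(s)=f_1(s/(1+as))$ for small $s>0$. Exchanging the indices if necessary, assume $a\ge0$. The identity then extends to $\operatorname{Re}s\ge0$.

If $a=0$, the arcs coincide. Then $w_1=w_2$ says that $g_1=g_2$ on a segment of the imaginary axis, and Fact 2 gives $g_1=g_2$.

If $a>0$, then near $1$ the arcs $\Gamma_1$ and $\Gamma_2$ are given by $\operatorname{Re}(1/s_1)=0$ and $\operatorname{Re}(1/s_1)=a$. After shrinking $Q$, the region between them consists of two lenses of type 1 on which $0<\operatorname{Re}(1/s_1)<a$. The function

$$z\mapsto g_2\Big(\frac1{a-1/s_1(z)}\Big)$$

is analytic there. On $\Gamma_2$ its boundary values are $g_2(-s_2)=w_2=w_1$, so it equals $W_1$ by Fact 2. Comparing boundary values on $\Gamma_1$ gives $g_1(s)=g_2(s/(1+as))$ on a segment of the imaginary axis. By Fact 2 this holds on the right half-plane. Equivalently, $g_2(s)=g_1(s/(1-as))$ for small $s>0$. ∎
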